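# A Short Proof of the Error Bound for Robust Tensor Completion via $*_L$-SVD

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the main theorem of Wang, Zhou and Zhao (*Remote Sens.* 2021, 13, 3671, Theorem 3). That theorem bounds the error of a penalized least squares estimator of a low-tubal-rank tensor observed with missing entries, sparse outliers and Gaussian noise. First, the sparse component is removed from the analysis by a scalar inequality applied to each entry. Then, the low-rank component is controlled by one expectation bound and Markov's inequality. No cone condition, peeling argument or concentration inequality for empirical processes is needed. The printed theorem requires corrections to its two regularization parameters and to one scale factor, and we show by counterexamples that it is false without them. The corrected theorem is proved with the same rate and confidence level, with explicit constants, and under a weaker sample size condition.

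**Keywords:** robust tensor completion; tensor SVD; statistical performance; restricted strong convexity; offset Rademacher process

## 1. Introduction

Multi-way data such as hyperspectral images often reach the user with some entries lost, some grossly wrong, and the rest slightly perturbed. Robust tensor completion asks for the underlying signal, under the assumption that it has low rank.

One useful notion of rank is the tubal rank, defined through the t-SVD [1] and its generalization, the $*_L$-SVD [2]. Without dense noise, exact recovery was proved by Lu et al. [3] for missing entries, and by Song et al. [4] for missing entries together with outliers. For matrices, Klopp et al. [5] treated all three kinds of degradation at once. Their estimator was carried over to the t-SVD in [6] and to the $*_L$-SVD by Wang, Zhou and Zhao [7], whose main result is a non-asymptotic error bound.

The proofs in [5,7] are long because they treat the low-rank error and the sparse error as a pair. They confine both errors to approximate cones and bound the sparse error by a first restricted strong convexity (RSC) argument. They then run a second RSC argument for the pair. Each RSC argument uses a Talagrand-type inequality and a peeling into shells.

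In this paper, we replace that scheme with two observations.

1. At an uncorrupted entry, the $l_1$-penalty dominates every term in which the sparse error appears, and what is left of the penalty bounds the square of that error. RSC is therefore needed only for the low-rank error.
2. If the nuclear norm and a quadratic term are subtracted inside the supremum of the relevant empirical process, the supremum is nonnegative and has a small mean. Markov's inequality then gives RSC at all scales at once.

Sections 2 and 3 fix the notation, the model and the estimator. Section 4 states the theorem and compares it with the printed version. Section 5 discusses earlier proofs and the origin of our tools, and Section 6 concludes. Complete proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Notations

All tensors lie in $\mathbb R^{d_1\times d_2\times d_3}$. A position is a triple $\omega\in[d_1]\times[d_2]\times[d_3]$. We write $\mathcal T_\omega$ for the entry of $\mathcal T$ at $\omega$, and $\mathcal E_\omega$ for the standard basis tensor at $\omega$. The inner product and the norms $\Vert\cdot\Vert_{\rm F}$, $\Vert\cdot\Vert_1$, $\Vert\cdot\Vert_\infty$ are entrywise. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Table 1 collects the other abbreviations.

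**Table 1.** List of notations.

| Notation | Description | Notation | Description |
|---|---|---|---|
| $D$ | $d_1d_2d_3$ | $r$ | tubal rank of the signal $\mathcal L^*$ |
| $d$ | $d_1\vee d_2$ | $\Theta$, $s$ | support of the outliers $\mathcal S^*$, and its size |
| $\tilde d$ | $(d_1+d_2)d_3$ | $N_\iota$, $N_s$ | numbers of uncorrupted and corrupted observations |
| $\ell$ | $\log\tilde d$ | $N$, $q$ | $N_\iota+N_s$, and $N/D$ |
| $\sigma$, $a$ | noise level, entry bound | $b$ | $\sigma\vee a$ |

### 2.2. Tensor $*_L$-Singular Value Decomposition

Fix an orthogonal matrix $\mathbf L=(L_{tl})\in\mathbb R^{d_3\times d_3}$. For a tensor $\mathcal T$, let $\overline{\mathbf T}\in\mathbb R^{d_1d_3\times d_2d_3}$ be the block-diagonal matrix whose $t$-th block is $\sum_l L_{tl}\,\mathcal T(:,:,l)$. The $*_L$-SVD of $\mathcal T$ amounts to a matrix SVD of each block.

**Definition 1** (Tubal rank and norms [2,3]). *The tubal rank of $\mathcal T$ is the largest rank of a block of $\overline{\mathbf T}$. The norms $\Vert\mathcal T\Vert_\star$ and $\Vert\mathcal T\Vert_{\rm sp}$ are the nuclear norm and the spectral norm of $\overline{\mathbf T}$.*

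The map $\mathcal T\mapsto\overline{\mathbf T}$ preserves inner products, and $\overline{\mathbf T}$ has rank at most $\tilde d/2$. Hence

$$
|\langle\mathcal A,\mathcal T\rangle|\le\Vert\mathcal A\Vert_{\rm sp}\Vert\mathcal T\Vert_\star,\qquad
\Vert\mathcal T\Vert_{\rm F}\le\Vert\mathcal T\Vert_\star\le\sqrt{\tilde d/2}\,\Vert\mathcal T\Vert_{\rm F}.\tag{1}
$$

## 3. Robust Tensor Completion

### 3.1. The Observation Model

The model is that of [7]. The unknown tensors satisfy $\Vert\mathcal L^*\Vert_\infty\le a$ and $\Vert\mathcal S^*\Vert_\infty\le a$ for a known $a>0$, and we observe

$$
y_i=\langle\mathcal L^*+\mathcal S^*,\mathcal X_i\rangle+\xi_i,\qquad \mathcal X_i=\mathcal E_{\omega_i},\qquad i\in[N].\tag{2}
$$

The noises $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the positions $\omega_i$.

**Assumption 1.** *The index set $[N]$ is split into two fixed but unknown parts.*

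I. *The $N_s$ corrupted observations have positions in $\Theta$, and each element of $\Theta$ occurs at least once. These positions are otherwise arbitrary.*

II. *The $N_\iota$ uncorrupted observations have i.i.d. positions, uniform on the complement of $\Theta$.*

### 3.2. The Estimator

Let $(\hat{\mathcal L},\hat{\mathcal S})$ be any solution of

$$
\min_{\Vert\mathcal L\Vert_\infty\le a,\ \Vert\mathcal S\Vert_\infty\le a}\ 
\frac1{2N}\sum_{i=1}^N\big(y_i-\langle\mathcal L+\mathcal S,\mathcal X_i\rangle\big)^2+\lambda_\iota\Vert\mathcal L\Vert_\star+\lambda_s\Vert\mathcal S\Vert_1 .\tag{3}
$$

Its error per entry is

$$
\mathrm{Err}:=\frac{\Vert\hat{\mathcal L}-\mathcal L^*\Vert_{\rm F}^2+\Vert\hat{\mathcal S}-\mathcal S^*\Vert_{\rm F}^2}{d_1d_2d_3}.
$$

## 4. Statistical Performance

### 4.1. Upper Bound on the Estimation Error

**Theorem 1** (Theorem 3 of [7], corrected). *Suppose that Assumption 1 holds and that*

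$$
N_\iota\ge(d_1\wedge d_2)\,d_3\log\tilde d.\tag{4}
$$

*Fix constants $c_2\ge34$ and $c_3\ge21$, and set*

$$
\lambda_\iota=c_2\,b\sqrt{\frac{\ell}{N(d_1\wedge d_2)d_3}},\qquad
\lambda_s=\frac{c_3K}{N},\qquad K:=\max\big\{b\ell,\ \sigma\sqrt{q\ell},\ aq\big\}.\tag{5}
$$

*Then, with probability at least $1-3/\tilde d$, every solution of Problem (3) satisfies*

$$
\mathrm{Err}\le C\left(r\cdot\frac{b^2(d_1\vee d_2)d_3\log\tilde d}{N_\iota}+\frac{b^2N_s\log\tilde d}{N_\iota}+s\cdot\frac{a^2}{d_1d_2d_3}\right),\tag{6}
$$

*where $C=256c_2^2+17c_3$.*

**Remark 1** (The completion regime). If $N\le d_1d_2d_3\log\tilde d$, then $K=b\ell$. In that case $\lambda_s=c_3(\sigma\vee a)\log\tilde d/N$, exactly as in [7]. The other two terms of $K$ serve to cover all larger $N$.

**Remark 2** (Two small gains). The condition in [7] is

$$
N_\iota\ge c_1d_1d_3\log\tilde d\,\log^2(d_1+d_2),\tag{7}
$$

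which implies (4) once $c_1\ge3$. Also, when $N_s\le N_\iota$, the proof gives (6) with $N_s$ replaced by $s\le N_s$.

### 4.2. Corrections to the Printed Statement

Apart from the weaker condition (4), Theorem 1 differs from the printed theorem in three places.

1. The printed $\lambda_\iota=c_2b\sqrt{\ell/(d_1\wedge d_2)}$ lacks the factor $(Nd_3)^{-1/2}$.
2. The value $\lambda_s=c_3b\ell/N$ is printed with no upper limit on $N$.
3. The middle term of (6) is printed without $b^2$. This makes no difference if $b\le1$, or if $\sigma$ and $a$ are treated as constants, as in Equation (27) of [7].

The corrections agree with the matrix result on which [7] is modelled. Corollary 11 of [5] has the factor $N^{-1/2}$, assumes $N\le d_1d_2$, and has $b^2$ in the middle term. The next result shows that a correction is unavoidable in each of the three places.

**Proposition 1** (Necessity of the corrections). *Fix any positive constants $c_1,c_2,c_3,C$. In each case below there are instances with arbitrarily large $\tilde d$, satisfying Assumption 1 and (7), on which the stated bound fails with probability at least $1/2$.*

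(i) *The bound (6), when $\lambda_\iota\ge c_2b\sqrt{\ell/(N(d_1\wedge d_2))}$ and $\lambda_s\ge0$. This range contains the printed $\lambda_\iota$.*

(ii) *The bound (6), when $\lambda_s=c_3b\ell/N$ and $\lambda_\iota$ is at least its value in (5).*

(iii) *The bound (6) with $b^2$ deleted from the middle term, for any estimator.*

The proof of Theorem 1 does not use Proposition 1.

## 5. Connections and Differences with Previous Works

We first compare the proof with the closest existing ones.

(1) **The proofs of Klopp et al. [5] and Wang et al. [7].** The second follows the first, and we know of no simpler earlier proof for this estimator. It has nine lemmas, three of which are justified by analogy or by reference to other papers. We keep its starting point, the comparison of the objective at the estimator and at the truth. We also keep its use of symmetrization, contraction and decomposability. Table 2 shows what happens to the rest.

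**Table 2.** The lemmas of [7] and their replacements.

| Ingredient of [7] | Replacement here |
|---|---|
| Cone conditions for both errors (its Lemmas A1–A3) | none needed |
| Separate bound and RSC for the sparse error (A4, A5) | the scalar inequality (A7) |
| Joint RSC, peeling and Massart's inequality (A6, A7) | one first-moment bound, our Lemma A2 |
| Spectral norm bounds (A8) | one exponential moment, our Lemma A1 |
| Six $l_\infty$-norm bounds (A9) | a Gaussian tail and a binomial tail |

(2) **RSC for matrix completion.** Inequalities like our Lemma A2 go back to Negahban and Wainwright [8] and Klopp [9]. Versions that hold without a cone restriction appear in Wainwright [10, Chapter 10] and Liu and Weng [11]. These proofs use concentration of a supremum and peeling. Thus the form of Lemma A2 is known, and our contribution to it is the shorter proof.

(3) **Huber-type estimators.** It is well known that minimizing over an $l_1$-penalized outlier variable produces the Huber loss; see [12, Section 2.1]. This fact motivates (A7). Thompson [12] analyzes a sorted Huber estimator by means of Bousquet's inequality and a restricted eigenvalue condition on a cone of pairs. Elsener and van de Geer [13] treat heavy-tailed noise. As we do, they use the penalty to absorb an empirical process bound that is linear in a norm. Both papers study estimators different from (3).

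We next credit the tools. Replacing localization by a negative quadratic term inside a supremum is the offset method of Liang, Rakhlin and Sridharan [14]. The contraction principle is due to Ledoux and Talagrand [15], and the version with an additive term appears in Meir and Zhang [16]. Lemma A1 uses the trace method of Ahlswede and Winter [17]. The matrix splitting behind (A1) is from Recht, Fazel and Parrilo [18].

## 6. Conclusions

The error bound of [7], once corrected, follows from an entrywise inequality and two short lemmas. The proof covers every orthogonal transform, every outlier pattern allowed by Assumption 1, and every sample size satisfying (4).

The argument has two limitations. It keeps the factor $\log\tilde d$, which Liu and Weng [11] remove for matrices without outliers by deeper random matrix tools. It also uses the entrywise structure of the $l_1$-norm, so tube-wise or slice-wise outliers would need a substitute for (A7). The minimax lower bound of [7] is a separate result and is not revisited here.

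## Appendix A. Proof of Theoretical Results

### Appendix A.1. Additional Notations and Preliminaries

Write $n=N_\iota$. Problem (3) does not depend on the order of the observations, so in the proof of Theorem 1 we number the uncorrupted ones $1,\dots,n$. Put

$$
p:=\frac{n}{D-s},\qquad \theta:=\sqrt{\frac{\ell}{pd}},\qquad \tau:=4\sqrt{pd\ell}.
$$

Thus $p$ is the expected number of observations at an uncorrupted position. Condition (4) gives $pd\ge nd/D\ge\ell$, so $\theta\le1$. Note also that $\ell\ge\log2$ and $D\le\tilde d^2/4$.

**Golden–Thompson inequality** [19, Section IX.3]. For real symmetric matrices, $\operatorname{tr}e^{\mathbf A+\mathbf B}\le\operatorname{tr}(e^{\mathbf A}e^{\mathbf B})$. This is the only non-elementary result used without proof.

**Decomposability of the nuclear norm.** For every tensor $\mathcal U$,

$$
\Vert\mathcal U\Vert_\star+\Vert\mathcal L^*\Vert_\star-\Vert\mathcal L^*+\mathcal U\Vert_\star\le2\sqrt{2rd_3}\,\Vert\mathcal U\Vert_{\rm F}.\tag{A1}
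$$

To see this, let $\mathbf A$ be the block-diagonal matrix of $\mathcal L^*$, which has rank at most $rd_3$. Let $\mathbf P$ and $\mathbf Q$ be the orthogonal projectors onto its column and row spaces. Split $\overline{\mathbf U}=\mathbf U_1+\mathbf U_2$ with $\mathbf U_2=(\mathbf I-\mathbf P)\overline{\mathbf U}(\mathbf I-\mathbf Q)$.

The matrices $\mathbf A$ and $\mathbf U_2$ have orthogonal column spaces and orthogonal row spaces, so $\Vert\mathbf A+\mathbf U_2\Vert_*=\Vert\mathbf A\Vert_*+\Vert\mathbf U_2\Vert_*$. By the triangle inequality, the left side of (A1) is then at most $2\Vert\mathbf U_1\Vert_*$. Finally, $\mathbf U_1=\mathbf P\overline{\mathbf U}+(\mathbf I-\mathbf P)\overline{\mathbf U}\mathbf Q$ has rank at most $2rd_3$ and is orthogonal to $\mathbf U_2$. Hence $\Vert\mathbf U_1\Vert_*\le\sqrt{2rd_3}\,\Vert\mathcal U\Vert_{\rm F}$.

### Appendix A.2. The Proof for Theorem 1

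#### Appendix A.2.1. Main Line of the Proof

**Proof of Theorem 1.** Let $\mathcal U=\hat{\mathcal L}-\mathcal L^*$ and $\mathcal V=\hat{\mathcal S}-\mathcal S^*$. Their entries are at most $2a$ in absolute value, so $\mathrm{Err}\le8a^2$. This already proves (6) if $s>D/2$ or $N_s>n$. We therefore assume $s\le D/2$ and $N_s\le n$, which give

$$
p\le2q,\qquad q\le2p.
$$

**Step 1: The good event.** For each position $\omega$, let $m_\omega$ be the number of observations at $\omega$, and let $z_\omega$ be the sum of their noises. Consider the inequalities

$$
|z_\omega|\le\sigma\sqrt{6m_\omega\ell}\quad\text{for all }\omega,\qquad
m_\omega\le2p+3\ell\quad\text{for all }\omega\notin\Theta.\tag{A2}
$$

Given the positions, $z_\omega$ is $\mathcal N(0,\sigma^2m_\omega)$. So the first inequality fails at a given $\omega$ with probability at most $2\tilde d^{-3}$. For $\omega\notin\Theta$ we have $\mathbb Ee^{m_\omega}=(1+(e-1)p/n)^n\le e^{2p}$, so the second fails with probability at most $\tilde d^{-3}$.

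By Lemma A1 and Markov's inequality,

$$
\Big\Vert\sum_{i\le n}\xi_i\mathcal X_i\Big\Vert_{\rm sp}\le\sigma\tau\tag{A3}
$$

fails with probability at most $\tilde d^{-2}$. From now on we work on the event where (A2), (A3) and the conclusion of Lemma A2 all hold. Its complement has probability at most $3D\tilde d^{-3}+\tilde d^{-2}+\tilde d^{-1}\le3/\tilde d$.

Put $\Lambda:=N\lambda_\iota=c_2b\sqrt{qd\ell}$ and $M:=N\lambda_s=c_3K$. Then

$$
\Lambda\ge(5a+\sigma)\tau,\qquad M\ge2am_\omega+|z_\omega|+\frac{ap}8\quad\text{for all }\omega\notin\Theta.\tag{A4}
$$

The first inequality holds because $q\ge p/2$ and $c_2\ge24\sqrt2$. For the second, use $m_\omega\le4q+3\ell$. The three terms on the right are then at most $14K$, $\sqrt{42}\,K$ and $K/4$, whose sum is below $21K$.

**Step 2: Removing the sparse error.** The objective of (3) is no larger at $(\hat{\mathcal L},\hat{\mathcal S})$ than at $(\mathcal L^*,\mathcal S^*)$. Multiplying by $N$ and grouping the observations by position gives

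$$
\sum_\omega F_\omega\le\Lambda\big(\Vert\mathcal L^*\Vert_\star-\Vert\mathcal L^*+\mathcal U\Vert_\star\big),\tag{A5}
$$

where

$$
F_\omega:=\frac{m_\omega}2(\mathcal U_\omega+\mathcal V_\omega)^2-z_\omega(\mathcal U_\omega+\mathcal V_\omega)+M\big(|\hat{\mathcal S}_\omega|-|\mathcal S^*_\omega|\big).
$$

If $\omega\in\Theta$, we complete the square and use (A2), $|\mathcal S^*_\omega|\le a$ and $|\mathcal V_\omega|\le2a$:

$$
F_\omega\ge-\frac{z_\omega^2}{2m_\omega}-aM\ge\frac p8\mathcal V_\omega^2-\Big(3\sigma^2\ell+aM+\frac{a^2p}2\Big).\tag{A6}
$$

If $\omega\notin\Theta$, then $\mathcal V_\omega=\hat{\mathcal S}_\omega$, so $|\mathcal V_\omega|\le a$. Since $(\mathcal U_\omega+\mathcal V_\omega)^2\ge\mathcal U_\omega^2-4a|\mathcal V_\omega|$, inequality (A4) gives

$$
\begin{aligned}
F_\omega&\ge\frac{m_\omega}2\mathcal U_\omega^2-z_\omega\mathcal U_\omega+\big(M-2am_\omega-|z_\omega|\big)|\mathcal V_\omega|\\
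&\ge\frac{m_\omega}2\mathcal U_\omega^2-z_\omega\mathcal U_\omega+\frac p8\mathcal V_\omega^2.
\end{aligned}\tag{A7}
$$

**Step 3: The low-rank error.** Apply Lemma A2 to $\mathcal U/(2a)$, and bound the noise term by (1) and (A3):

$$
\begin{aligned}
\sum_{\omega\notin\Theta}\Big(\frac{m_\omega}2\mathcal U_\omega^2-z_\omega\mathcal U_\omega\Big)
&=\frac12\sum_{i\le n}\langle\mathcal X_i,\mathcal U\rangle^2-\Big\langle\sum_{i\le n}\xi_i\mathcal X_i,\ \mathcal U\Big\rangle\\
&\ge\frac p4\Vert\mathcal U\Vert_{\rm F}^2-2a^2ps-(5a+\sigma)\tau\Vert\mathcal U\Vert_\star .
\end{aligned}\tag{A8}
$$

Insert (A6)–(A8) into (A5), and then use (A4) and (A1). The result is

$$
\frac p4\Vert\mathcal U\Vert_{\rm F}^2+\frac p8\Vert\mathcal V\Vert_{\rm F}^2\le2\sqrt{2rd_3}\,\Lambda\Vert\mathcal U\Vert_{\rm F}+s\Big(3\sigma^2\ell+aM+\frac52a^2p\Big).
$$

The first term on the right is at most $\frac p8\Vert\mathcal U\Vert_{\rm F}^2+16rd_3\Lambda^2/p$. Therefore

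$$
\mathrm{Err}\le\frac{128\,rd_3\Lambda^2}{p^2D}+\frac{8s}{pD}\Big(3\sigma^2\ell+aM+\frac52a^2p\Big).
$$

It remains to substitute the parameters. We have $\Lambda^2\le2c_2^2b^2pd\ell$ and $pD\ge n$. Also $aK\le b^2\ell\vee a^2q\le b^2\ell+2a^2p$, because $a\sigma\sqrt{q\ell}$ is the geometric mean of $\sigma^2\ell$ and $a^2q$. Hence

$$
\mathrm{Err}\le256c_2^2\,\frac{rb^2dd_3\ell}{n}+(24+8c_3)\frac{b^2s\ell}{n}+(20+16c_3)\frac{a^2s}{D}.
$$

Since $s\le N_s$ and $c_3\ge21$, this implies (6). ∎

#### Appendix A.2.2. Lemmas for the Proof of Theorem 1

**Lemma A1.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. standard Gaussian variables or i.i.d. uniform signs, independent of the positions. Then $\mathcal G=\sum_{i\le n}\zeta_i\mathcal X_i$ satisfies*

$$
\mathbb E\exp\big(\theta(\Vert\mathcal G\Vert_{\rm sp}-\tau)\big)\le\tilde d^{-2}.
$$

**Proof of Lemma A1.** Define the symmetric $\tilde d\times\tilde d$ matrices

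$$
\mathbf H_\omega=\begin{pmatrix}\mathbf 0&\overline{\mathbf E}_\omega\\ \overline{\mathbf E}_\omega^\top&\mathbf 0\end{pmatrix},\qquad \mathbf Y_i=\theta\zeta_i\mathbf H_{\omega_i}.
$$

For $\omega=(j,k,l)$, the $t$-th block of $\overline{\mathbf E}_\omega$ is $L_{tl}\mathbf e_j\mathbf e_k^\top$. Thus $\mathbf H_\omega^2$ is block diagonal, with blocks $L_{tl}^2\mathbf e_j\mathbf e_j^\top$ and $L_{tl}^2\mathbf e_k\mathbf e_k^\top$ for $t\in[d_3]$. Since $\sum_lL_{tl}^2=1$, we get $\mathbf H_\omega^2\preceq\mathbf I$ and $\sum_\omega\mathbf H_\omega^2\preceq d\,\mathbf I$. In particular, $\mathbb E\mathbf H_{\omega_i}^2\preceq(pd/n)\mathbf I$.

For $|x|\le1$ we have $\mathbb Ee^{x\zeta_i}\le e^{x^2/2}\le1+x^2$. Apply this to the eigenvalues of $\theta\mathbf H_{\omega_i}$, conditionally on $\omega_i$:

$$
\mathbb Ee^{\mathbf Y_i}\preceq\mathbf I+\theta^2\,\mathbb E\mathbf H_{\omega_i}^2\preceq(1+\ell/n)\mathbf I.
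$$

By the Golden–Thompson inequality and independence, adding one summand $\mathbf Y_i$ multiplies the expected trace of the exponential by at most $1+\ell/n$. The largest eigenvalue of $\sum_i\mathbf Y_i$ is $\theta\Vert\mathcal G\Vert_{\rm sp}$, so

$$
\mathbb Ee^{\theta\Vert\mathcal G\Vert_{\rm sp}}\le\mathbb E\operatorname{tr}e^{\sum_i\mathbf Y_i}\le\tilde d\,(1+\ell/n)^n\le\tilde d^2.
$$

Finally, $e^{-\theta\tau}=\tilde d^{-4}$. ∎

**Lemma A2.** *With probability at least $1-1/\tilde d$, every tensor $\mathcal T$ with $\Vert\mathcal T\Vert_\infty\le1$ satisfies*

$$
\sum_{i\le n}\langle\mathcal X_i,\mathcal T\rangle^2\ge\frac p2\Vert\mathcal T\Vert_{\rm F}^2-ps-5\tau\Vert\mathcal T\Vert_\star .
$$

**Proof of Lemma A2.** All maxima below are over $\Vert\mathcal T\Vert_\infty\le1$. Define the following functions of $\mathcal T$:

$$
u_i=\langle\mathcal X_i,\mathcal T\rangle,\qquad h=\frac p2\Vert\mathcal T\Vert_{\rm F}^2+4\tau\Vert\mathcal T\Vert_\star,\qquad f=\sum_{i\le n}\big(\mathbb Eu_i^2-u_i^2\big)-h.
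$$

Let $Z=\max f$. Taking $\mathcal T=0$ shows that $Z\ge0$. We bound $\mathbb EZ$.

*Symmetrization.* Let $\tilde u_i$ be defined from an independent copy of the positions, and let $\varepsilon_i$ be independent uniform signs. Use Jensen's inequality, and then exchange the two copies of the $i$-th position whenever $\varepsilon_i=-1$:

$$
\mathbb EZ\le\mathbb E\max\Big[\sum_i\varepsilon_i(\tilde u_i^2-u_i^2)-h\Big]\le\mathbb E\max\Big[2\sum_i\varepsilon_iu_i^2-h\Big].
$$

For the second inequality, assign $h/2$ to each of the two sums and maximize them separately.

*Contraction.* Fix the positions and an index $i$, and let $g$ be any continuous function of $\mathcal T$. Since $|u_i|\le1$, any two admissible tensors $\mathcal T,\mathcal T'$ satisfy

$$
\begin{aligned}
(g+2u_i^2)(\mathcal T)+(g-2u_i^2)(\mathcal T')&\le g(\mathcal T)+g(\mathcal T')+4\,|u_i(\mathcal T)-u_i(\mathcal T')|\\
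&\le\max(g+4u_i)+\max(g-4u_i).
\end{aligned}
$$

Hence $\mathbb E_{\varepsilon_i}\max(g+2\varepsilon_iu_i^2)\le\mathbb E_{\varepsilon_i}\max(g+4\varepsilon_iu_i)$. Apply this for $i=1,\dots,n$ in turn, with the other signs fixed and $g$ collecting all other terms. With $\mathcal R=\sum_{i\le n}\varepsilon_i\mathcal X_i$, we obtain

$$
\mathbb EZ\le\mathbb E\max\big[4\langle\mathcal R,\mathcal T\rangle-h\big].
$$

*First moment.* Let $\eta=(\Vert\mathcal R\Vert_{\rm sp}-\tau)\vee0$. By (1),

$$
4\langle\mathcal R,\mathcal T\rangle-h\le4\eta\sqrt{\tilde d/2}\,\Vert\mathcal T\Vert_{\rm F}-\frac p2\Vert\mathcal T\Vert_{\rm F}^2\le\frac{4\tilde d\,\eta^2}{p}.
$$

Since $(x\vee0)^2\le e^x$ for all real $x$, Lemma A1 gives $\mathbb E\eta^2\le(\theta\tilde d)^{-2}$. Markov's inequality and $\theta\tau=4\ell$ now yield

$$
\mathbb P\Big[Z>\frac{\tau^2}p\Big]\le\frac{4}{\theta^2\tau^2\tilde d}=\frac1{4\ell^2\tilde d}\le\frac1{\tilde d}.
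$$

*Conclusion.* We have $\sum_i\mathbb Eu_i^2=p\sum_{\omega\notin\Theta}\mathcal T_\omega^2$, which lies between $p\Vert\mathcal T\Vert_{\rm F}^2-ps$ and $p\Vert\mathcal T\Vert_{\rm F}^2$. The upper bound shows that $f\le p\Vert\mathcal T\Vert_{\rm F}^2$ always. So on the event $Z\le\tau^2/p$,

$$
f\le\frac{\tau^2}p\wedge p\Vert\mathcal T\Vert_{\rm F}^2\le\tau\Vert\mathcal T\Vert_{\rm F}\le\tau\Vert\mathcal T\Vert_\star,
$$

because the minimum of two nonnegative numbers is at most their geometric mean. Substituting the definition of $f$ and the lower bound on $\sum_i\mathbb Eu_i^2$ proves the lemma. ∎

### Appendix A.3. Proof of Proposition 1

**Cases (i) and (ii).** Take $d_1=d_2=d_3=d$, $\mathbf L=\mathbf I$, $\sigma=0$, $a=1$ and $\mathcal S^*=0$. Let $\mathcal L^*$ be the all-ones tensor, so that $r=1$ and $\Vert\mathcal L^*\Vert_{\rm sp}=d$. The right side of (6) equals $Cd^2\ell/N$, while (1) gives

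$$
\mathrm{Err}\ge1-\frac{2\langle\mathcal L^*,\hat{\mathcal L}\rangle}{d^3}\ge1-\frac{2\Vert\hat{\mathcal L}\Vert_\star}{d^2}.
$$

The objective of (3) equals $1/2$ at $(0,0)$ and $\lambda_sd^3$ at $(0,\mathcal L^*)$. Hence $\lambda_\iota\Vert\hat{\mathcal L}\Vert_\star\le\frac12\wedge\lambda_sd^3$.

For (i), take $N=d^3$ and let $d\to\infty$. Then $\lambda_\iota\ge c_2\sqrt\ell/d^2$, so $\mathrm{Err}\ge1-1/(c_2\sqrt\ell)$. For (ii), fix any $d$ and let $N\to\infty$. Then $\lambda_s/\lambda_\iota\to0$, so $\mathrm{Err}\ge1-o(1)$. In both cases (7) eventually holds and the right side of (6) tends to zero.

**Case (iii).** Let $d$ be a large perfect square. Take $d_1=d_2=d$, $d_3=1$, $\sigma=0$, $a=d$ and $N_\iota=N_s=d^{3/2}$, so that (7) holds. Choose $(A,B)$ uniformly among pairs of sequences of $d^{3/2}$ positions that have no position in common. Let the data have value $0$ along $A$ and value $a$ along $B$. Write $\mathbf 1$ for the all-ones tensor, and $\mathbf 1_A$, $\mathbf 1_B$ for the indicators of the positions visited.

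Given $B$, the positions in $A$ are i.i.d. uniform outside $B$. The data then follow (2) with $(\mathcal L^*,\mathcal S^*)=(0,a\mathbf 1_B)$. Given $A$, the same data follow (2) with $(\mathcal L^*,\mathcal S^*)=(a\mathbf 1,-a\mathbf 1_A)$.

Any estimate $\hat{\mathcal L}$ is at Frobenius distance at least $ad/2$ from $0$ or from $a\mathbf 1$. One of these two events therefore has probability at least $1/2$. Conditioning on a suitable value of $B$ in the first case, or of $A$ in the second, gives an instance on which $\mathrm{Err}\ge a^2/4$ with probability at least $1/2$. However, the bound without $b^2$ in the middle term is at most

$$
C\Big(\frac{a^2\ell}{\sqrt d}+\ell+\frac{a^2}{\sqrt d}\Big)=o(a^2).
$$

∎
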